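# The Support Size of Optimal Allocations on Random Design Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how many of $k$ random design points an optimal allocation uses when the number $p$ of covariates is large. For normal points and the $D$-criterion, this is the number of sample points on the smallest centred ellipsoid enclosing the sample. We obtain its asymptotic value for every $k\ge p$. Nearly all points are used until $k$ reaches the order $p^{3/2}$. The support then grows as $p^{3/2}\sqrt{\log(k/p^{3/2})}$, and it becomes an explicit fraction of John's bound $p(p+1)/2$ when $k$ is exponential in $p$. For independent sub-Gaussian coordinates and a range of $k$ that includes the transition, we also identify the $D$- and $A$-optimal weights. From the transition onwards in this range, the two multiplicative algorithms of Gao, Chan, Ng and Lu need $p^{1/2+o(1)}$ and $p^{3/2+o(1)}$ iterations, respectively.

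## 1. Introduction

The precision of a regression analysis depends on where the observations are taken. Consider the linear model
$$Y=x'\beta+\text{error},\qquad \beta\in\mathbb R^p,$$
with uncorrelated errors of equal variance, and suppose that the available experimental conditions are $x_1,\dots,x_k\in\mathbb R^p$. An allocation assigns a proportion $w_i$ of the experimental units to $x_i$. The experimenter would like to know how many conditions an optimal allocation uses, which ones they are, and how long it takes to find them.

The first question is classical. By Kiefer and Wolfowitz (1960) and Silvey and Titterington (1973), the $D$-optimal allocation is supported on the contact points of the Löwner ellipsoid, the ellipsoid of least volume containing $\pm x_1,\dots,\pm x_k$. At least $p$ points are needed, and $p(p+1)/2$ suffice (John, 1948). Gruber (1988) showed that the upper bound is attained by most compact design spaces in the sense of Baire category. Rudelson (1997) showed that every convex body is close to one with far fewer contact points.

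For normal samples in high dimension, Böröczky, Lugosi and Reitzner (2024) counted the facets of the convex hull. Misiakiewicz and Wen (2026) and de la Cerda et al. (2026) established the threshold $k\sim p^2/4$ for the existence of *some* centred ellipsoid through all the points; see also Koehler and Sohn (2026). We know of no earlier determination of the number of points on the *smallest* ellipsoid, even in order of magnitude.

On the computational side, Yu (2010) gave a general convergence theory for multiplicative algorithms, including that of Titterington (1976). Cohen et al. (2019) and Zhao (2022) obtained worst-case rates for the $D$-criterion. Gao, Chan, Ng and Lu (2013) examined Titterington's algorithm together with a damped algorithm for the $A$-criterion, and measured the speed of both by simulation on points with independent uniform coordinates. Similar random instances are used as benchmarks elsewhere (Harman, Filová and Richtárik, 2020).

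In this paper, we answer the three questions for such instances. Section 2 describes the model and the criteria. Section 3 gives the support size, the optimal weights and the iteration counts. Section 4 contains some remarks, and the main proofs are in the Appendix.

## 2. Model and Optimal Criteria

### 2.1. Model and Notations

The $kp$ coordinates of $x_1,\dots,x_k$ are independent copies of a variable $\xi$. Its law is fixed, symmetric and sub-Gaussian, with a density and variance one. Put $\sigma^2=\operatorname{Var}(\xi^2)$, which is $2$ for the normal law and $4/5$ for the uniform law. A common rescaling of the points affects neither the optimal allocations nor the algorithms, so the $U(-1,1)$ model of Gao et al. is included.

Let $x$ be a further independent point, and write
$$r=|x|^2,\qquad r_i=|x_i|^2,\qquad \Lambda=\log k,\qquad M(w)=\sum_{i=1}^k w_ix_ix_i'.$$
Limits are taken as $p\to\infty$, with $k=k(p)\ge p$, and "w.h.p." means with probability tending to one. Positive constants are denoted by $c$ and $C$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The standard normal upper tail is $\bar\Phi$, and $G(z)=\int_z^\infty\bar\Phi(y)\,dy$.

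### 2.2. Optimal Criteria

An optimal allocation $w^*$ maximizes $\Psi(w)=\Psi(M(w))$ over probability vectors. We index the two criteria by $b$.

- **[C1]** $D$-optimality: $b=1$ and $\Psi(M)=\log\det M$.
- **[C2]** $A$-optimality: $b=2$ and $\Psi(M)=-\operatorname{tr}M^{-1}$.

The partial derivatives of $\Psi$ are $g_i(w)=x_i'M(w)^{-b}x_i$. By the equivalence theorem, $w^*$ is optimal exactly when
$$g_i(w^*)\le \operatorname{tr}M(w^*)^{1-b}\quad\text{for all }i,\text{ with equality if }w_i^*>0.\tag{1}$$

**Lemma 1.** *Almost surely, $w^*$ is unique, its support $S$ is the set of indices with equality in (1), and $s=|S|$ satisfies $p\le s\le p(p+1)/2$.*

**Proof.** The optimal matrix $M^*$ is nonsingular, and is unique by strict concavity. If an optimal allocation omits $i$, then $M^*$ is the optimal matrix of the other points. The latter is independent of $x_i$, so equality at $i$ has probability zero. Thus every optimal allocation has the equality set $S$ as its support.

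Suppose $\sum_{i\in S}v_ix_ix_i'=0$ with $v\ne0$. Pairing with $(M^*)^{-b}$ gives $\sum v_i=0$, and moving along $v$ produces an optimal allocation with smaller support. Hence these matrices are linearly independent, which gives the remaining claims. ∎

## 3. Optimal Allocations on Random Design Points

Define the deterministic numbers $\rho$ and $\bar s$ by
$$k\,E(r-\rho)_+=bp^2,\qquad \bar s=k\,P(r>\rho).\tag{2}$$

### 3.1. Support of the $D$-optimal allocation

**Theorem 1.** *Let the points be normal and $b=1$. For every sequence $k\ge p$,*
$$s/\bar s\to1\quad\text{in probability}.$$
*The value of $\bar s$ is given by the following table.*

| Range of $k$ | Asymptotic value of $\bar s$ |
|---|---|
| $k/p^{3/2}\to0$ | $k$ |
| $k/p^{3/2}\to\kappa\in(0,\infty)$ | $k\bar\Phi(z)$, where $G(z)=1/(\sqrt2\,\kappa)$ |
| $k/p^{3/2}\to\infty$ and $\log k=o(p)$ | $p^{3/2}\sqrt{\log(k/p^{3/2})}$ |
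| $(\log k)/p\to a\in(0,\infty)$ | $\frac12p^2(1-1/m)$, where $m>1$ and $m-1-\log m=2a$ |
| $(\log k)/p\to\infty$ | $\frac12p^2$ |

By linear invariance, $s$ has the same law for centred normal points with any nonsingular covariance. By polarity, $s$ is also the number of pairs of facets of $\{y:|x_i'y|\le1\text{ for all }i\}$ touched by its John ellipsoid.

The main tool for large $k$ is an exact change of variables. Write the Löwner ellipsoid as $\{y:y'\Gamma^{-1}y\le1\}$. Applying $(I+\varepsilon\Gamma^{-1})^{1/2}$ to the contact points replaces $\Gamma$ by $\Gamma+\varepsilon I$ and adds exactly $\varepsilon$ to each squared length. The Jacobian and the change in the normal density are both explicit, and the resulting likelihood ratios determine $s$.

### 3.2. Weights of the $D$- and $A$-optimal allocations

Define an allocation that depends only on the lengths of the points:
$$\hat w_i=\frac{(r_i-\rho)_+}{\sum_j(r_j-\rho)_+},\qquad \hat S=\{i:r_i>\rho\}.$$

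**Theorem 2.** *Let $\xi$ be as in Section 2.1 and $b\in\{1,2\}$. Suppose that $k\ge p^{1+\varepsilon_0}$ for a fixed $\varepsilon_0>0$ and that $\log k=p^{o(1)}$. Then, in probability,*
$$\|w^*-\hat w\|_1\to0,\qquad |S\triangle\hat S|/\bar s\to0,\qquad s/\bar s\to1.$$
*Moreover,*
$$\bar s\sim\begin{cases}k,&k/p^{3/2}\to0,\\ k\,\bar\Phi\big(G^{-1}(b/(\sigma\kappa))\big),&k/p^{3/2}\to\kappa\in(0,\infty),\\ (b/\sigma)\,p^{3/2}\sqrt{2\log(k/p^{3/2})},&k/p^{3/2}\to\infty.\end{cases}\tag{3}$$

Thus, in this range, the asymptotic support size depends on $\xi$ only through its fourth moment. Beyond the transition, the $A$-optimal allocation uses asymptotically twice as many points as the $D$-optimal one.

### 3.3. Algorithms for $D$- and $A$-optimal allocation

The algorithms in Gao et al. (2013) start at $w^{(0)}=(1/k,\dots,1/k)$ and repeat the step $w\mapsto w^+$, where
$$w_i^+=w_i\frac{g_i(w)}p\quad(b=1),\qquad w_i^+=\frac{w_i}{p}\left[\frac{g_i(w)}{\operatorname{tr}M(w)^{-1}}+p-1\right]\quad(b=2).\tag{4}$$
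Fix $\varepsilon\in(0,1)$, and let $T_b$ be the first $t$ with $\|w^{(t)}-w^*\|_1\le\varepsilon\|w^{(0)}-w^*\|_1$.

**Theorem 3.** *Let $k\ge p^{3/2}$ and $\log k=p^{o(1)}$. There are constants $c,C$, depending only on $\varepsilon$ and the law of $\xi$, such that w.h.p.*
$$c\,p^{\,b-1/2}(\log k)^{-1/2}\le T_b\le C\,p^{\,b-1/2}(\log k)^{5/2}.$$

The $A$-algorithm is therefore slower than the $D$-algorithm by a factor $p^{1+o(1)}$.

## 4. Concluding Remarks

We have determined the support size of the $D$-optimal allocation on normal points for every growth rate of $k$. The smallest enclosing ellipsoid begins to miss a positive fraction of the points at $k\asymp p^{3/2}$, well before ellipsoid fitting becomes impossible. John's bound is asymptotically attained only for superexponential $k$.

Theorem 3 concerns recovery of the weights. In its range, the efficiency of the uniform allocation already tends to one.

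We have not treated models with an intercept, or exponential $k$ for non-normal points or for the $A$-criterion. In the last case, (2) must be modified, because $\bar s$ can exceed $p(p+1)/2$.

## Appendix: Proofs of Theorems 1, 2 and 3

### A.1. Proof of Theorem 1

Here the points are normal and $b=1$. Put $\Gamma=pM(w^*)$ and $Q=\Gamma^{-1}$. For a given positive definite $\Gamma$, let $V=V(\Gamma)=P(x'Qx>1)$, and let $E_*$ denote expectation over $x$ conditional on $x'Qx>1$.

Write the $s\times p$ matrix of support points, in the order of their indices, as $U\Gamma^{1/2}$. By (1), the rows $u_i'$ of $U$ are unit vectors.

**Lemma 2.** *There are measures $\omega_s$, not depending on $k$, such that $(s,U,\Gamma)$ has the following density with respect to $\omega_s(dU)\,d\Gamma$ on $\Gamma\succ0$:*
$$\binom ks(1-V(\Gamma))^{k-s}f_s(U,\Gamma),\qquad f_s(U,\Gamma)=(\det\Gamma)^{(s-p-1)/2}\exp\Big(-\tfrac12\sum_{i=1}^su_i'\Gamma u_i\Big).\tag{5}$$

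**Proof.** Let $\mathcal B_s$ be the set of $s\times p$ matrices of rank $p$ for which every optimal allocation on the rows has full support. Up to a null set, a given $s$-subset is the support exactly when its matrix $X$ lies in $\mathcal B_s$ and the other points lie in its Löwner ellipsoid. This gives the first two factors in (5).

For invertible $A$, we have $\mathcal B_sA=\mathcal B_s$ and $\Gamma(XA)=A'\Gamma(X)A$. Write $X=X_0A$, where the top $p\times p$ block of $X_0$ is $I$. Then $dX=|\det A|^{s-p}dA\,dX_0$.

Use the polar decomposition $\Gamma(X_0)^{1/2}A=O\Gamma^{1/2}$, in which $\Gamma=\Gamma(X)$. Lebesgue measure on $O\Gamma^{1/2}$ is proportional to $(\det\Gamma)^{-1/2}d\Gamma\,dO$, where $dO$ is Haar measure (Muirhead, 1982, Theorem 2.1.14). Hence
$$dX=c(X_0)(\det\Gamma)^{(s-p-1)/2}\,d\Gamma\,dO\,dX_0.$$
Both $U=X_0\Gamma(X_0)^{-1/2}O$ and membership in $\mathcal B_s$ depend only on $(X_0,O)$. Multiplying by the normal density proves the lemma. ∎

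We shall use repeatedly that the likelihood ratio of any subprobability density to (5) has expectation at most one. It therefore exceeds $e^u$ with probability at most $e^{-u}$.

The next lemma is an instance of the relation between risk and complexity in Garatti and Campi (2022). The comparison of different sample sizes is their idea.

**Lemma 3.** *$kV/s\to1$ in probability.*

**Proof.** Let $j=\lfloor k/\sqrt p\rfloor$ and $u=p^{1/4}$. Compare (5) with its versions for sample sizes $k\pm j$, where a size below $p$ gives the zero density. W.h.p. both ratios are at most $e^u$. Since
$$\binom{k+j}s\Big/\binom ks\ge\Big(1-\frac s{k+j}\Big)^{-j},\qquad \binom{k-j}s\Big/\binom ks\ge\Big(1-\frac s{k-j}\Big)_+^{j},$$
we obtain
$$\frac s{k+j}-\frac{2u}j\le V\le\frac s{k-j}+\frac uj.$$
Thus $kV=s(1+O(p^{-1/2}))+O(p^{3/4})$, and $s\ge p$. ∎

**Lemma 4.** *Let $\varepsilon\in\mathbb R$ and $N>0$ be deterministic. When $I+\varepsilon Q\succ0$, put*
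$$L_\varepsilon=E_*e^{-\varepsilon(x'Qx-1)/2},\qquad V_\varepsilon=Ve^{-\varepsilon/2}L_\varepsilon\det(I+\varepsilon Q)^{1/2}.$$
*With probability at least $1-1/p$, either $I+\varepsilon Q$ is not positive definite or*
$$-s\log L_\varepsilon-\frac{p+1}2\log\det(I+\varepsilon Q)\le\log(pNV_\varepsilon)+\frac{s+1}{NV_\varepsilon}.\tag{6}$$

**Proof.** The substitution $x\mapsto(I+\varepsilon Q)^{1/2}x$ shows that $V_\varepsilon=V(\Gamma+\varepsilon I)$.

Mix (5) over sample sizes $n\ge0$ with probabilities $N^n/(N+1)^{n+1}$. The negative binomial series gives the subprobability density
$$N^s(1+NV(\Gamma))^{-s-1}f_s(U,\Gamma).$$
Since $d\Gamma$ is translation invariant, replacing $\Gamma$ by $\Gamma+\varepsilon I$ again gives a subprobability density, taken to be zero unless $\Gamma+\varepsilon I\succ0$.

We bound its ratio to (5) using $|u_i|=1$ and $\binom ksV^s(1-V)^{k-s}\le1$. The ratio is at least
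$$\frac{(NV)^s\,e^{-s\varepsilon/2}}{(1+NV_\varepsilon)^{s+1}}\det(I+\varepsilon Q)^{(s-p-1)/2}
=\frac{(NV_\varepsilon)^s}{(1+NV_\varepsilon)^{s+1}}L_\varepsilon^{-s}\det(I+\varepsilon Q)^{-(p+1)/2}.$$
This is at most $p$ with probability at least $1-1/p$. Taking logarithms gives (6). ∎

To evaluate (6), let $J(y)=(y-1-\log y)/2$ and define $m>1$ by $pJ(m)=\Lambda$. Put $d=m-1$ and $\theta=J'(m)=d/(2m)$. Then $pd^2\ge4\Lambda$ and, by convexity, $\theta pd\ge\Lambda$. Chernoff's bound gives
$$P(r>pm+y)\le k^{-1}e^{-\theta y}\qquad(y\ge0).\tag{7}$$

**Lemma 5.** *Let $\Lambda\ge\log^2p$. Let $Q\succ0$ be any deterministic sequence with $(\det Q)^{-1/p}\le pm+o(pd)$ and $1\le kV\le p^3$. Put $Y=d(x'Qx-1)$. Then*
$$\operatorname{tr}Q\sim\frac1m,\qquad\|Q\|\le\frac{1+o(1)}{pd},\qquad E_*Y\sim\frac2p,\qquad E_*(e^Y-1-Y)=o(1/p).$$

**Proof.** We first prove the two claims about $Q$, together with the following bound for each fixed $\delta\in(0,1)$:
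$$P(F)\le k^{-1-c},\qquad F=\{x'Qx>1,\ |r-pm|>\delta pd\}.\tag{8}$$
The part of $F$ with $r>pm$ is covered by (7). Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is bounded. Constants may depend on $\delta$ and on that bound.

*Step 1: $m\to\infty$.* Here $2\Lambda\sim pd\sim pm$. From $P(\chi_1^2>1/\|Q\|)\le V\le k^{-1+o(1)}$ we get $1/\|Q\|\ge(1-o(1))pd$. So the part of $F$ with $r<pm$ is eventually empty. The trace estimate follows from $p(\det Q)^{1/p}\le\operatorname{tr}Q\le p\|Q\|$.

*Step 2: the eigenvalues when $m$ is bounded.* Here $\Lambda\asymp pd^2$. Let $a_1\ge\dots\ge a_p$ be the eigenvalues of $pmQ$. By hypothesis, $\sum\log a_j\ge-o(pd)$. We claim that, for $1\le m'\le m$ and $y\ge0$,
$$m'\sum a_j+a_1y\ge pm\quad\Longrightarrow\quad K:=pJ(m')+y/2\ge(1-o(1))\Lambda.\tag{9}$$

Let $\nu$ be the normal law with covariance $m'I$ and with mean of squared length $y$ along the top eigenvector. The hypothesis of (9) says that $E_\nu\, x'Qx\ge1$. A centred Gaussian polynomial $Z$ of degree two satisfies $EZ^4\le81(EZ^2)^2$ by hypercontractivity, and so is positive with probability at least $c$. Hence $\nu(x'Qx>1)\ge c$.

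Under $\nu$, the log likelihood ratio of $\nu$ to the standard normal law has mean $K$ and variance $p(m'-1)^2/2+m'y\le CK$. Chebyshev's inequality gives $V\ge ce^{-K-C\sqrt K}$, which proves (9).

If $\sum a_j>p$, use (9) with $y=0$ and $m'=\max(1,pm/\sum a_j)$. Since $J(m')\le(m'-1)J(m)/d$, we get $m'\ge m-o(d)$, and so $\sum a_j\le p+o(pd)$. Together with the determinant bound, this yields in all cases
$$\sum(a_j-1)=o(pd),\qquad\sum(a_j-1-\log a_j)=o(pd).\tag{10}$$
In particular, $\operatorname{tr}Q\sim1/m$.

Next take $m'=m-\delta d$ and $y=(pm-m'\sum a_j)/a_1=(\delta+o(1))pd/a_1$. As $J'(m')\ge(1-\delta)\theta$, (9) gives $y/2\ge(1-\delta-o(1))\theta\delta pd$. Since $\delta$ is arbitrary, $a_1\le(1+o(1))m/d$. This is the bound on $\|Q\|$.

*Step 3: (8) when $m$ is bounded.* Keep $m'=m-\delta d$. Put $\theta'=J'(m')=(1-\delta/m')\theta$ and $\vartheta=(1-\delta/(4m))\theta>\theta'$. With $z_j=2\vartheta m'(a_j-1)$,
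$$\begin{aligned}P(x'Qx>1,\ r\le pm')&\le E\exp\{\vartheta pm(x'Qx-1)-(\vartheta-\theta')(r-pm')\}\\&=e^{-pJ(m')-\vartheta\delta pd}\prod_j(1-z_j)^{-1/2}.\end{aligned}$$
By Step 2, $z_j\le1-\delta/(4m)+o(1)$, so $-\log(1-z_j)\le z_j+Cz_j^2$. Also $(a-1)^2\le2\max(1,a)(a-1-\log a)$ for $a>0$. Thus (10) and $a_1\le C/d$ show that $\sum z_j$ and $\sum z_j^2$ are both $o(\Lambda)$. Finally,
$$J(m')+\vartheta\delta d=J(m)+J(m'/m)-\frac{\delta^2d^2}{8m^2}\ge J(m)+\frac{\delta^2d^2}{8m^2}.$$
This proves (8).

*Step 4: the moments of $Y$.* Let $f(Y)$ be $Y$, $e^Y-1$ or $e^Y-1-Y$. Apply the divergence theorem to $xf(Y)e^{-r/2}$ on $\{Y>0\}$. Since $f(0)=0$,
$$E_*[(r-p)f(Y)]=2E_*[(d+Y)f'(Y)].$$
On this set, $d\le d+Y\le2r/p$. Both integrands, and also $pd\,f(Y)$, are therefore bounded in absolute value by $Cpe^{3r/p}$. This has $L^q$ norm $O(p)$ for every fixed $q$. By Hölder's inequality with large $q$, (8) and $V\ge1/k$, the contributions of $F$ to these conditional expectations are $O(pk^{-c})=O(p^{-10})$.

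Outside $F$, we have $|r-p-pd|\le\delta pd$ and $d+Y\le2+4d=o(d\sqrt p)$. Since $\delta$ is arbitrary,
$$(1+o(1))\,pd\,E_*f(Y)=2E_*[(d+Y)f'(Y)]+O(p^{-10})\le o(d\sqrt p)\,E_*f'(Y)+O(p^{-10}).$$
For $f(Y)=Y$, the equality gives $E_*Y\sim2/p$. For the other two choices, the inequality gives first $E_*(e^Y-1)=o(p^{-1/2})$ and then $E_*(e^Y-1-Y)=o(1/p)$. ∎

**Proof of Theorem 1.** By passing to subsequences, it suffices to treat three ranges.

*(i) $k\le p^{5/4}$.* Let $X$ be the matrix of all $k$ points. Each $\ell_i=x_i'(X'X)^{-1}x_i$ has the law of $\chi_p^2/(\chi_p^2+\chi_{k-p}^2)$, with independent summands. Hence w.h.p.
$$\max_i\ell_i\le(p/k)\big(1+C\sqrt{(\log p)/p}\big).$$
Also, $E\det X'X=k(k-1)\cdots(k-p+1)\le k^pe^{-p(p-1)/(2k)}$, and w.h.p. the determinant is at most $p$ times its mean. The ellipsoid $\{y:y'(X'X)^{-1}y\le\max_i\ell_i\}$ contains the sample, so
$$(\det Q)^{-1/p}\le\max_i\ell_i\,(\det X'X)^{1/p}\le p-cp^{3/4}.$$
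Among sets of given volume, the centred ball has the largest normal measure. Thus $1-V\le P(r\le p-cp^{3/4})\to0$, and Lemma 3 gives $s/k\to1$.

By (2), $p^{3/4}\le E(r-\rho)_+\le(p-\rho)_++\sqrt{2p}$. Hence $\bar s/k\to1$ as well.

*(ii) $k\ge p^{5/4}$ and $\Lambda\le\log^2p$.* This is a case of Theorem 2, whose proof is independent of this section.

*(iii) $\Lambda\ge\log^2p$.* By (7), w.h.p. the sample lies in the ball of squared radius $pm+(\log p)/\theta=pm+o(pd)$. This bounds $(\det Q)^{-1/p}$. Together with Lemma 3, it shows that the random $Q$ satisfies the hypotheses of Lemma 5 w.h.p. That lemma holds for every deterministic sequence, so its conclusions are uniform on this event. They give $I\pm dQ\succ0$ and
$$\log L_{\pm d}=\mp\frac{1+o(1)}p,\qquad\log\det(I\pm dQ)=\pm(1+o(1))\frac dm.$$
Apply Lemma 4 with $\varepsilon=\pm d$ and $N=p^3ke^{\varepsilon/2}$. Then $NV_\varepsilon\asymp p^3kV$, so w.h.p., for both signs,
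$$\pm\Big[(1+o(1))\frac sp-(1+o(1))\frac{pd}{2m}\Big]\le C\log p.$$
Since $pd/m\ge c\sqrt p$, we conclude that $s/(\theta p^2)\to1$ in probability.

To compare with $\bar s$, let $y=(1\pm\delta)\theta p^2$ and define $\rho_y$ by $kP(r>\rho_y)=y$. By (7), $\rho_y\le pm$. Lemma 5 with $Q=I/\rho_y$ gives $\rho_y\sim pm$ and
$$kE(r-\rho_y)_+=y\rho_yE_*Y/d\sim(1\pm\delta)p^2.$$
By monotonicity, $\bar s\sim\theta p^2=\frac12p^2(1-1/m)$. If $\Lambda=o(p)$, then $d\sim2\sqrt{\Lambda/p}$ and $\bar s\sim p^{3/2}\sqrt\Lambda$. These formulas, (i) and (3) give the table. ∎

### A.2. Proof of Theorem 2

From now on, $\eta$ denotes $p^{-c}$, where $c>0$ may decrease from one occurrence to the next. Thus $\eta$ absorbs constants and powers of $\Lambda$. Put
$$h=p/\sqrt{\bar s},\qquad n=\lfloor p^{7/4}\rfloor,\qquad W_i=x_ix_i'-(r_i/p)I,\qquad W(v)=\sum_iv_iW_i.$$

We use the following known results. For (a), (c) and the Hanson–Wright inequality, see Vershynin (2018).

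(a) Bernstein's inequality: $P(|r-p|>y)\le2\exp\{-c\min(y^2/p,y)\}$.

(b) Cramér's theorem (Petrov, 1975, Chapter VIII): $P(r>p+\sigma\sqrt p\,y)\sim\bar\Phi(y)$ uniformly for $y\le p^{1/7}$.

(c) For $j\ge p$, the singular values of the matrix formed by $j$ given sample points lie within $C(\sqrt p+y)$ of $\sqrt j$, with probability at least $1-2e^{-y^2}$.

(d) Matrix Chernoff bound (Tropp, 2012). Suppose independent nonnegative definite $p\times p$ matrices have norms at most $R$, and their sum has mean $\mu I$ with $1/2\le\mu\le2$. For $0<y<1/2$, the sum is within $y$ of $\mu I$ in norm with probability at least $1-2pe^{-cy^2/R}$.

(e) Adamczak et al. (2011, Theorem 3.3). Let $X_1,\dots,X_k\in\mathbb R^q$ be independent and centred, with one-dimensional marginals of uniformly bounded subexponential norm. Let $j\le\min(k,q)$, $\ell=\log(ek\sqrt q/j^{3/2})$ and $0<\delta<1$. Then every unit vector $v$ with at most $j$ nonzero coordinates satisfies
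$$\Big|\,q^{-1}\Big|\sum v_iX_i\Big|^2-1\Big|\le C\ell\sqrt{j/q}+\delta,$$
except on an event of probability at most $Ce^{-c\ell\sqrt j}+2P(\max_i||X_i|^2/q-1|\ge\delta)$. Its application to centred outer products follows Fengler and Jung (2019).

**Lemma 6.** *Formula (3) holds, and*
$$c\min(k,p^{3/2})\le\bar s\le Cp^{3/2}\sqrt\Lambda,\qquad -Ch^2\le\rho-p\le C\sqrt{p\Lambda}.$$
*If $\zeta\to0$, then $kP(|r-\rho|\le\zeta h^2)=o(\bar s)$. If $k\ge p^{3/2}$, then $\bar s\le(1-c)k$ for large $p$.*

**Proof.** Write $\rho=p+\sigma\sqrt p\,z$. By (a) and (2), $z\le C\sqrt\Lambda$. Integrate (b), using (a) beyond $p^{1/7}$, to get
$$\bar s\sim k\bar\Phi(z),\qquad G(z)\sim\frac{bp^{3/2}}{\sigma k},\qquad h^2\sim\frac{\sigma\sqrt p}b\,\frac{G(z)}{\bar\Phi(z)}.$$
The ratio $G(z)/\bar\Phi(z)$ is asymptotic to $1/z$ at $+\infty$ and to $|z|$ at $-\infty$. Also $-\log G(z)\sim z^2/2$ at $+\infty$. Finally, changing $z$ by $o(G(z)/\bar\Phi(z))$ multiplies $\bar\Phi(z)$ by $1+o(1)$. All the claims follow. ∎

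In particular, $c\sqrt{p/\Lambda}\le h^2\le\eta p$, $\bar s\le\eta n$ and $\rho\sim p$.

**Lemma 7.** *Put $\hat M=M(\hat w)$. W.h.p., $|\hat S|\sim\bar s$ and*
$$\max_i|r_i-p|\le C\sqrt{p\Lambda},\quad\sum_i(r_i-\rho)_+=(1+O(\eta))bp^2,\quad\|\hat w\|_\infty\le\frac{C\Lambda}{\bar s},\quad\|\hat M-I\|\le\eta,\tag{11}$$
$$\|M(v)\|+\|W(v)\|\le C\Lambda(\|v\|_1+p\|v\|_\infty)\quad\text{for all }v\in\mathbb R^k,\tag{12}$$
$$\|W(v)\|_F^2=(1+O(\eta))p^2\|v\|_2^2\quad\text{for all }v\text{ with at most }2n\text{ nonzero coordinates}.\tag{13}$$

**Proof.** The size of $\hat S$ is binomial with mean $\bar s$. The first bound in (11) follows from (a).

Let $y_i=(r_i-\rho)_+/(bp^2)$ if $|r_i-p|\le C\sqrt{p\Lambda}$, and $y_i=0$ otherwise. By Lemma 6, $y_i\le C\Lambda/\bar s$. For a large truncation constant, $kEy_i=1+O(\eta)$. By sign and permutation symmetry, $\sum y_ix_ix_i'$ has mean $\mu I$, and taking traces gives $\mu=1+O(\eta)$. Its terms have norm at most $C\Lambda p/\bar s\le\eta$. By (d), the sum is w.h.p. within $\eta$ of $I$. Its trace gives $\sum y_i=1+O(\eta)$, which completes (11).

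By (c) and a union bound, every set of $p$ sample points has $\|\sum x_ix_i'\|\le Cp\Lambda$. Sort the $|v_i|$ into decreasing blocks of length $p$. The block maxima sum to at most $\|v\|_\infty+\|v\|_1/p$. Since $\|W(v)\|\le2\|M(v)\|$, this proves (12).

By the Hanson–Wright inequality, $\langle W_i,B\rangle$ is centred with subexponential norm at most $C\|B\|_F$. Also $\|W_i\|_F^2=r_i^2(1-1/p)$. Now (e), with $q=p^2$, $j=\min(k,2n)$ and $\delta=p^{-1/4}$, gives (13). ∎

We work on the event of Lemma 7. Call $e\in\mathbb R^k$ *small* if the squares of any $n$ or fewer of its coordinates sum to at most $\eta p^2h^2$. By (13) and duality,
$$\sum_{i\in\mathcal I}\langle W_i,B\rangle^2\le2p^2\|B\|_F^2\qquad(|\mathcal I|\le n).\tag{14}$$
If $\|v\|_1\le2$, sort the $|v_i|$ into decreasing blocks of length $n$. The Euclidean norms of the blocks after the first sum to at most $2/\sqrt n\le\eta h/p$. Hence, for such $v$ and small $e$,
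$$\|W(v)\|_F=(1+O(\eta))p\|v\|_2+O(\eta h),\qquad|e'v|\le\eta ph\|v\|_2+\eta h^2.\tag{15}$$

**Lemma 8.** *If $\|M(w)^{-b}-\hat M^{-b}\|_F\le\eta h$, and in particular if $w=\hat w$, then*
$$g_i(w)=\alpha\{\min(r_i,\rho)+e_i\},$$
*where $\alpha=1+O(\eta)$ and $e$ is small.*

**Proof.** The traceless part $\hat W=W(\hat w)$ of $\hat M$ satisfies $\|\hat W\|\le\eta$ and $\|\hat W\|_F\le2p\|\hat w\|_2\le C\sqrt\Lambda\,h$. Put $\alpha=\operatorname{tr}M(w)^{-b}/p=1+O(\eta)$. Expanding $\hat M^{-b}$ around the scalar part of $\hat M$ gives
$$M(w)^{-b}=\alpha(I-b\hat W+R),\qquad\operatorname{tr}R=0,\quad\|R\|_F\le\eta h.$$
Thus $g_i(w)/\alpha=r_i-b\langle W_i,\hat W\rangle+\langle W_i,R\rangle$.

The last term forms a small vector by (14). By (13), for $|\mathcal I|\le n$ the Gram matrix of the $W_i$ with $i\in\mathcal I\cup\hat S$ is within $\eta p^2$ of $p^2I$ in norm. So $(\langle W_i,\hat W\rangle-p^2\hat w_i)_i$ is small. By (11), so is $(bp^2\hat w_i-(r_i-\rho)_+)_i$. Finally, $r_i-(r_i-\rho)_+=\min(r_i,\rho)$. ∎

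**Lemma 9.** *There is an absolute constant $K\ge4$ with the following property. For an allocation $w$ with $M(w)\succ0$, let $H=\{i:w_i>K/p\}$, $w_H=w1_H$ and $v=w-w_H-\hat w$. Then*
$$\Psi(\hat w)-\Psi(w)\ge c\Lambda^{-1}p^2\|v\|_2^2-\eta h^2,\tag{16}$$
$$\|w-\hat w\|_1^2\le C\Lambda h^{-2}\{\Psi(\hat w)-\Psi(w)\}_++\eta.\tag{17}$$

**Proof.** Write $M=M(w)$. For symmetric $B$ with $\|B\|\le1/4$, put $M_1=(\hat M^{-b}-B)^{-1/b}$. A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm, so $\|M_1-\hat M\|_F\le C_0\|B\|_F$ with $C_0$ absolute. Bound $\Psi(M)$ by the tangent at $M_1$, and $\Psi(M_1)$ by the tangent at $\hat M$. This gives
$$\Psi(w)-\Psi(\hat w)\le\langle\hat M^{-b},M-\hat M\rangle-\langle B,M-\hat M\rangle+C_0\|B\|_F^2.\tag{18}$$

With $\alpha$ from Lemma 8, the first term equals $\sum(w_i-\hat w_i)(g_i(\hat w)-\alpha\rho)$. We have $v_i\ge0$ when $r_i<\rho$, and $g_i(\hat w)-\alpha\rho=o(p)$ uniformly in $i$ by (11). Lemma 8 and (15) therefore bound this term by
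$$\eta ph\|v\|_2+\eta h^2+o(p)\|w_H\|_1.$$

Let $\Pi$ be the orthogonal projection onto the span of $\{x_i:i\in H\}$. Choose $B=\lambda W(v)+\Pi/8$, where $\lambda=c_K/\Lambda$ is small enough that (12) gives $\|\lambda W(v)\|\le1/64$. We have
$$M-\hat M=M(v)+M(w_H),\qquad\langle\Pi,M(v)\rangle\ge-\langle\Pi,\hat M\rangle\ge-2|H|,$$
and $\langle\Pi,M(w_H)\rangle=\operatorname{tr}M(w_H)$. Hence
$$\langle B,M-\hat M\rangle\ge\lambda\|W(v)\|_F^2+\tfrac7{64}\operatorname{tr}M(w_H)-\tfrac14|H|,\qquad\|B\|_F^2\le2\lambda^2\|W(v)\|_F^2+|H|.$$
Now $\operatorname{tr}M(w_H)=(1+o(1))p\|w_H\|_1$ and $|H|\le p\|w_H\|_1/K$. For large $K$, the terms in (18) involving $H$ have a nonpositive sum. Thus
$$\Psi(w)-\Psi(\hat w)\le-\tfrac\lambda2\|W(v)\|_F^2+\eta ph\|v\|_2+\eta h^2,$$
and (15) gives (16).

Finally, $\|w-\hat w\|_1=2\sum_{i\in\hat S}(\hat w_i-w_i)_+\le2|\hat S|^{1/2}\|v\|_2$, which gives (17). ∎

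**Proof of Theorem 2.** Apply Lemma 9 to $w^*$. Since $\Psi(w^*)\ge\Psi(\hat w)$, we get $\|w^*-\hat w\|_1\le\eta$ and $p\|v\|_2\le\eta h$. Applying (12) to $(\hat w-w^*)_+$ gives
$$M^*\succeq\hat M-M((\hat w-w^*)_+)\succeq(1-\eta)I.$$
As $w_i^*x_i'(M^*)^{-1}x_i\le1$, it follows that $w_i^*g_i(w^*)\le2$. On $S$ we have $g_i(w^*)=\operatorname{tr}(M^*)^{1-b}\ge p/2$, because $\operatorname{tr}M^*\le2p$. So $w_i^*\le4/p$ and $H$ is empty. Therefore $v=w^*-\hat w$ and
$$\|w^*-\hat w\|_2^2\le\eta/\bar s.\tag{19}$$
By (11) and (15),
$$\|M^*-\hat M\|_F\le\|W(v)\|_F+p^{-1/2}\Big|\sum v_i(r_i-p)\Big|\le\eta h.$$
Both matrices are at least $I/2$, so Lemma 8 applies to $w^*$. Let $\alpha$ and $e$ be as it provides.

Put $\zeta=1/\log p$, and discard the indices for which
$$|e_i|>\zeta h^2,\qquad\text{or}\qquad|w_i^*-\hat w_i|>\frac\zeta{3\bar s},\qquad\text{or}\qquad|r_i-\rho|\le2\zeta h^2.$$
W.h.p. only $o(\bar s)$ indices are discarded. For the three conditions, this follows respectively from the smallness of $e$ (note that $p^2h^2=\bar sh^4$), from (19), and from Lemma 6 with Markov's inequality.

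A remaining index in $\hat S$ has $\hat w_i>\zeta/(3\bar s)$, so it belongs to $S$. Such indices exist, and hence the common value of $g_i(w^*)/\alpha$ on $S$ is at least $\rho-\zeta h^2$. A remaining index outside $\hat S$ has $g_i(w^*)/\alpha<\rho-\zeta h^2$, so it does not belong to $S$. Thus $|S\triangle\hat S|=o(\bar s)$, and $|\hat S|\sim\bar s$ completes the proof. ∎

### A.3. Proof of Theorem 3

The first inequality below is from Theorem 2 of Gao et al. (2013). They conjectured monotonicity for $b=2$. That property already follows from Yu (2010) and convexity, but we need a quantitative form. We obtain it from the matrix Cauchy–Schwarz inequality, used in a similar way by Zhao (2025).

**Lemma 10.** *For a positive allocation $w$, the step (4) satisfies*
$$\Psi(w^+)-\Psi(w)\ge\begin{cases}\frac p2\,\|w^+-w\|_1^2,&b=1,\\ (p-1)\operatorname{tr}M(w)^{-1}\,\|w^+-w\|_1^2,&b=2.\end{cases}$$

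**Proof.** For $b=1$, the Cauchy–Binet formula shows that $\Psi$ is convex in $(\log w_i)_i$. The increase is therefore at least $p\sum w_i^+\log(w_i^+/w_i)$, and Pinsker's inequality applies.

For $b=2$, put $M=M(w)$ and $\tau=\operatorname{tr}M^{-1}$. Taking a Schur complement in
$$\sum_i\begin{pmatrix}w_i^+&w_i\\w_i&w_i^2/w_i^+\end{pmatrix}\otimes x_ix_i'\succeq0$$
gives $M\,M(w^+)^{-1}M\preceq\sum(w_i^2/w_i^+)x_ix_i'$. By (4), $g_i(w)/\tau=pw_i^+/w_i-(p-1)$. Hence
$$\frac{\operatorname{tr}M(w^+)^{-1}}\tau\le\sum_i\frac{w_i^2}{w_i^+}\frac{g_i(w)}\tau=1-(p-1)\sum_i\frac{(w_i-w_i^+)^2}{w_i^+}.$$
The last sum is at least $\|w^+-w\|_1^2$ by Cauchy–Schwarz. ∎

**Proof of Theorem 3.** *Lower bound.* By concavity and (11), every allocation satisfies
$$\Psi(w)\le\Psi(I)+\operatorname{tr}(M(w)-I)\le\Psi(I)+C\sqrt{p\Lambda}.$$
By (c), w.h.p. $\|M(w^{(0)})-I\|\le C\sqrt{p/k}$, so $\|M(w^{(0)})-I\|_F^2\le C\sqrt p$. Taylor's formula and monotonicity now give
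$$|\Psi(w^{(t)})-\Psi(I)|\le C\sqrt{p\Lambda}\qquad\text{for all }t.\tag{20}$$
Lemma 10 and Cauchy–Schwarz yield
$$\|w^{(t)}-w^{(0)}\|_1^2\le t\sum_{j<t}\|w^{(j+1)}-w^{(j)}\|_1^2\le Ct\,p^{1/2-b}\sqrt\Lambda.$$
By Theorem 2 and Lemma 6, w.h.p. $\|w^{(0)}-w^*\|_1\ge1-s/k\ge c$. The lower bound follows.

*Upper bound.* It suffices to prove
$$\Psi(\hat w)-\Psi(w^{(t)})\le C+2p^b\Lambda/t.\tag{21}$$
Indeed, (17) and $h^2\ge c\sqrt{p/\Lambda}$ then give
$$\|w^{(t)}-\hat w\|_1^2\le Cp^{\,b-1/2}\Lambda^{5/2}/t+\eta,$$
while $\|w^*-\hat w\|_1\le\eta$.

For $b=1$, the argument is the entropy telescoping of Cohen et al. (2019) and Zhao (2022). The vectors $u_i=(pM^*)^{-1/2}x_i$, $i\in S$, have unit length and satisfy $\sum w_i^*u_iu_i'=I/p$. With $A=(M^*)^{1/2}M(w)^{-1}(M^*)^{1/2}$, Jensen's inequality gives
$$\sum_iw_i^*\log\frac{w_i^+}{w_i}=\sum_{i\in S}w_i^*\log(u_i'Au_i)\ge\frac{\operatorname{tr}\log A}p=\frac{\Psi(w^*)-\Psi(w)}p.$$
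Summed over $t$ steps, the left side is at most $\Lambda$. Monotonicity gives (21).

For $b=2$, let $M$ be the information matrix of an iterate $w$. Put
$$\tau=\operatorname{tr}M^{-1},\quad\hat\tau=\operatorname{tr}\hat M^{-1},\quad\gamma_i=g_i(w)/\tau,\quad D=M^{-1}-\hat M^{-1},\quad Z=\|D\|_F^2.$$
By (11) and (20), $\tau\sim p$, and the eigenvalues $\lambda_j$ of $M$ satisfy $\sum(\lambda_j+\lambda_j^{-1}-2)\le C\sqrt{p\Lambda}$. Hence $\|M^{-1}\|\le C\sqrt{p\Lambda}$ and
$$\|M^{-1}-I\|_F^2=\sum_j\lambda_j^{-1}(\lambda_j+\lambda_j^{-1}-2)\le Cp\Lambda.$$
So $Z\le Cp\Lambda$. Also,
$$g_i(w)\le2|\hat M^{-1}x_i|^2+2x_i'D^2x_i\le3p+3Z+2\langle W_i,D^2\rangle.$$
Use (11), (14) on $\hat S$, $\|D^2\|_F\le Z$ and $h^2\le C\sqrt p$. We obtain
$$\sum_i\hat w_i(\gamma_i-1)^2\le C+C\Lambda h^2Z^2/p^2\le C+\eta Z.$$
On the other hand,
$$\tau\sum_i\hat w_i(\gamma_i-1)=\tau-\hat\tau+\operatorname{tr}(D\hat MD)\ge\tau-\hat\tau+Z/2.$$
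Now $w_i^+/w_i=1+(\gamma_i-1)/p$, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Thus, as long as $\tau\ge\hat\tau$,
$$\sum_i\hat w_i\log\frac{w_i^+}{w_i}\ge\frac{\tau-\hat\tau+Z/2}{2p^2}-\frac{C+\eta Z}{p^2}\ge\frac{\tau-\hat\tau-C}{2p^2}.$$
If $\tau<\hat\tau$ at step $t$, then (21) is trivial. Otherwise, sum this inequality over the preceding steps. The left side sums to at most $\Lambda$, and $\tau$ is nonincreasing, so (21) follows. ∎
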